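# Qubit cost and integrality gap of quantum embeddings of orthogonal matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Rubin relax quadratic programs over $\mathrm O(n)$ and $\mathrm{SO}(n)$ to a fermionic Hamiltonian that stores each matrix in about $n$ qubits. We ask how much accuracy this compression costs, and whether another embedding could cost less. Suppose that an embedding uses $q$ qubits per matrix, that its largest eigenvalue exceeds the classical optimum by at most a factor $K$, and that its product states exceed it by at most a factor $K_0$. We prove that $qKK_0=\Omega(n^2)$ for every embedding built from edge terms. A family of dilute paired-fermion embeddings attains this tradeoff up to a factor $O(\log 2K_0)$. The original embedding has $K_0=1$ and $K=\Theta(n)$, which is optimal among embeddings of its size with bounded $K_0$. Without that restriction, $n$ qubits achieve $K=O(\sqrt{n\log n})$, whereas $n$ classical bits require $K=\Omega(n)$. A bounded gap takes $\Theta(n^2)$ qubits. The lower bound turns the zero-point energy of a frustrated instance into an operator inequality, which we analyze using the representations of the unitary group.

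## 1 Introduction

Many quantum approaches to optimization begin by replacing a classical objective with a Hamiltonian. Since qubits are scarce, it is attractive to store each variable in fewer qubits than it has degrees of freedom. The Hamiltonian is then only a relaxation, and its quality depends on how far its spectrum extends beyond the classical optimum.

Zhao and Rubin [1] found a natural compression of this kind for the little noncommutative Grothendieck problem over orthogonal matrices [2]. Building on the semidefinite description of $\operatorname{conv}\mathrm{SO}(n)$ by Saunderson *et al.* [3], they represent the $n^2$ entries of a matrix by one-body observables of $n$ fermionic modes. The expectation values of these observables fill out exactly the convex hull of the group, so product states never exceed the classical optimum. Entangled states can. In this work we determine by how much, and we compare the answer with what any other choice of states and interactions could achieve.

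Tradeoffs between compression and quality have been studied for binary variables. Fuller *et al.* [4] and Teramoto *et al.* [5] obtain rounding guarantees for particular quantum random access codes. Hadfield [6] determines the worst-case margin with which quadratic Majorana observables can represent a sign pattern. For matrix variables, the closest lower bounds that we know concern programmable quantum processors. Kubicki *et al.* [7] use type constants to bound the dimension of a matrix algebra that contains a distorted copy of the trace class. In our setting their argument gives $qK_0=\Omega(n)$, which says nothing once $q\ge n$. Yang *et al.* [8] show that accurately programming an $n$-dimensional unitary takes order $n^2$ qubits. However, a processor must act correctly on entangled inputs, which is a stronger requirement than the inequalities that we can extract from a bounded gap.

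On the side of upper bounds, Lieb [9] and Bravyi *et al.* [10] compare the largest eigenvalue of a traceless two-local qubit Hamiltonian with its best product state. The direct extension to qudits loses a power of the local dimension, which here is exponential in $q$. We will need a comparison that loses only a constant.

Section 2 defines embeddings and their gaps, and Section 3 states the results. In Section 4 we construct the dilute embeddings and analyze the original one. Section 5 proves the lower bound, and Section 6 discusses what remains open. Two technical theorems are proved in the appendices.

## 2 Problem statement

Throughout, $n\ge3$ and $G$ is $\mathrm O(n)$ or $\mathrm{SO}(n)$. An instance is a graph $([m],E)$ with a real $n\times n$ matrix $C_{uv}=C_{vu}^{\mathsf T}$ on each edge. Its value is

$$
\mathrm{OPT}:=\max_{R_1,\dots,R_m\in G}f(\mathbf R),\qquad f(\mathbf R):=\sum_{(u,v)\in E}\langle C_{uv},R_uR_v^{\mathsf T}\rangle .
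$$

A *$q$-qubit embedding*, for an integer $q\ge1$, consists of a Hilbert space $\mathcal H$ of dimension at most $2^q$, a state $\rho_R$ for each $R\in G$, and a Hermitian operator $h(C)$ on $\mathcal H\otimes\mathcal H$ for each real $n\times n$ matrix $C$. We require that exchanging the two factors takes $h(C)$ to $h(C^{\mathsf T})$, and that

$$
\operatorname{tr}[h(C)\,\rho_R\otimes\rho_S]\ \ge\ \langle C,RS^{\mathsf T}\rangle\qquad\text{for all }C,R,S. \tag{1}
$$

No linearity, continuity or covariance under $G$ is assumed. An instance is mapped to the Hamiltonian $H:=\sum_{(u,v)\in E}h(C_{uv})^{(u,v)}$.

The *gap* $K$ and the *product gap* $K_0$ are the least numbers such that, on every instance,

$$
\lambda_{\max}(H)\le K\cdot\mathrm{OPT},\qquad \max_{\sigma_1,\dots,\sigma_m}\operatorname{tr}[H\,\sigma_1\otimes\cdots\otimes\sigma_m]\le K_0\cdot \mathrm{OPT}.
$$

By Eq. (1), $1\le K_0\le K\le\infty$.

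The embedding of Ref. [1] is $h(C)=\sum_{ijk}C_{ij}P_{ik}\otimes P_{jk}$, where $P_{ik}=\mathrm i\widetilde\gamma_i\gamma_k$ is a product of two Majorana operators. It has $q=n$ for $\mathrm O(n)$. For $\mathrm{SO}(n)$ it is restricted to even parity and has $q=n-1$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and $\lesssim$ for an inequality up to an absolute constant. For operators $Z_{ik}$ and vectors $x,y$, we abbreviate $Z_{xk}:=\sum_ix_iZ_{ik}$ and $Z_{xy}:=\sum_ky_kZ_{xk}$.

The set $\operatorname{conv}\mathrm O(n)$ consists of all real contractions, and $\operatorname{conv}\mathrm{SO}(n)$ contains every matrix of trace norm at most $n-2$ [3]. Hence $X/3\in\operatorname{conv}G$ whenever $\|X\|\le1$. Since $f$ is affine in each variable,

$$
f(X_1,\dots,X_m)\le 9\,\mathrm{OPT}\qquad\text{for all real contractions }X_v. \tag{2}
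$$

## 3 Summary of results

Our main result applies to every embedding.

**Theorem 1.** *Every $q$-qubit embedding satisfies $qKK_0\gtrsim n^2$. In particular, $K\gtrsim n/\sqrt q$.*

It is matched by a family with two parameters, a number of flavors $s$ and a number of fermion pairs per flavor $p$.

**Theorem 2.** *For all integers $1\le s\le p\le n/2$ there is an explicit embedding with*

$$
K\lesssim\frac ns,\qquad K_0\lesssim\frac np,\qquad q\le\Big\lceil 2sp\log_2\frac{e(n+1)}p\Big\rceil .
$$

Thus, for targets $K_0\le K\le n$ with $K_0$ above an absolute constant, the least number of qubits $q_{\min}$ that achieves them obeys

$$
\frac{n^2}{KK_0}\ \lesssim\ q_{\min}\ \lesssim\ \frac{n^2\log K_0}{KK_0}. \tag{3}
$$

We also locate the original embedding and the classical embeddings relative to this curve. Call an embedding *diagonal* if every $h(C)$ is diagonal in the computational basis.

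**Proposition 3.** *The embedding of Ref. [1] has $K_0=1$ and $n\le K\lesssim n$. Every diagonal embedding has $K\gtrsim n^2/q$.*

For large $n$ and a budget of $n$ qubits per vertex, these statements give the following picture.

| Embedding | Gap $K$ |
|---|---|
| Zhao and Rubin | $\Theta(n)$ |
| Any with bounded product gap | $\Omega(n)$ |
| Any diagonal | $\Omega(n)$ |
| Dilute, with $s=p=\Theta(\sqrt{n/\log n})$ | $O(\sqrt{n\log n})$ |
| Any | $\Omega(\sqrt n)$ |

Both theorems pass through the same condition, which we call a *column bound*:

$$
\sum_kZ_{xk}^\dagger Z_{xk}\preceq\kappa\,\mathbb I\qquad\text{for all unit vectors }x. \tag{4}
$$

Here the $Z_{ik}$ are operators whose expectation values return the encoded matrix. They need not be Hermitian, and the sum in the opposite order may be much larger. This asymmetry allows the improvement over Ref. [1].

## 4 Dilute fermionic embeddings

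Suppose that operators $Z_{ik}$, $i,k\in[n]$, and states $\rho_R$ satisfy $\operatorname{tr}(Z_{ik}\rho_R)=R_{ik}$. Then

$$
h(C):=\frac12\sum_{i,j,k}C_{ij}\big(Z_{ik}^\dagger\otimes Z_{jk}+Z_{ik}\otimes Z_{jk}^\dagger\big) \tag{5}
$$

defines an embedding, with equality in Eq. (1). In Appendix A we prove the following bound, which is uniform in the graph and in the local dimension.

**Theorem 4.** *If Eq. (4) holds for all real unit vectors $x$, then the embedding (5) has $K\lesssim\kappa$.*

### 4.1 The original embedding

The embedding of Ref. [1] is the case $Z_{ik}=P_{ik}$. Anticommutation gives $P_{xk}^2=\mathbb I$ for real unit $x$, so $\kappa=n$ and $K\lesssim n$.

For the lower bound, take a single edge with $C=\mathbb I_n$, so that $\mathrm{OPT}=n$. Each $P_{ik}$ is a real symmetric involution. The maximally entangled state is therefore fixed by every $P_{ik}\otimes P_{ik}$ and has energy $n^2$.

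Finally, $K_0=1$ because the matrix of expectation values of any state lies in $\operatorname{conv}G$ [1, 3]. All of this holds in the even-parity subspace as well, which proves the first half of Proposition 3.

### 4.2 Construction

Take fermionic modes $c_{it}$ and $d_{kt}$, with $i,k\in[n]$ and flavor $t\in[s]$. Let $\mathcal H$ be the subspace in which each flavor has equally many $c$- and $d$-particles, this number being $p-1$ or $p$. Its dimension is

$$
\Big[\tbinom n{p-1}^2+\tbinom np^2\Big]^s\le\tbinom{n+1}p^{2s},
$$

which gives the qubit count in Theorem 2. We encode $R$ in a superposition of pairing states of the kind studied by Yang [11]:

$$
|R\rangle:=\prod_{t\in[s]}\frac{\Omega_{p-1,t}+\Omega_{p,t}}{\sqrt2}\,|\mathrm{vac}\rangle,\qquad
\Omega_{j,t}:=\frac{\big(\sum_{ik}R_{ik}d_{kt}^\dagger c_{it}^\dagger\big)^j}{j!\,\binom nj^{1/2}} .
$$

With $\Pi$ the projector onto $\mathcal H$, define

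$$
Z_{ik}:=\frac1{s\theta}\,\Pi\sum_{t\in[s]}c_{it}d_{kt}\,\Pi,\qquad \theta:=\frac{\sqrt{p(n-p+1)}}{2n}\ge\sqrt{\frac p{8n}} .
$$

When $R=\mathbb I_n$, the operator $\Omega_{j,t}$ creates the uniform superposition over the $j$-subsets of the $n$ pairs $(c_{it},d_{it})$. The expectation value of $c_{it}d_{kt}$ is then

$$
\tfrac12\,\delta_{ik}\tbinom{n-1}{p-1}\Big[\tbinom n{p-1}\tbinom np\Big]^{-1/2}=\theta\,\delta_{ik}.
$$

The general case follows by passing to the rotated modes $\sum_iR_{ik}c_{it}$. Hence $\langle R|Z_{ik}|R\rangle=R_{ik}$.

### 4.3 Bounding the two gaps

For real unit $x,y$ we have $\|Z_{xy}\|\le1/\theta$. Let $Q_v$ be the matrix of expectation values of the $Z_{ik}$ at vertex $v$ of a product state. Its real and imaginary parts have norm at most $1/\theta$, and the energy is $f(\operatorname{Re}\mathbf Q)+f(\operatorname{Im}\mathbf Q)$. By Eq. (2), $K_0\le18/\theta^2\lesssim n/p$.

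For the column bound, fix a real unit vector $x$ and put

$$
S_k:=\sum_tc_{xt}d_{kt},\qquad D_{tt'}:=\sum_kd_{kt}^\dagger d_{kt'},\qquad F_{tt'}:=-c_{xt'}^\dagger c_{xt}.
$$

The operators $D$ and $F$ are commuting representations of $\mathfrak{gl}(s)$. The Casimir operator $\mathcal C(D):=\sum_{t,t'}D_{tt'}D_{t't}$ has eigenvalue $\sum_r\alpha_r(\alpha_r+s+1-2r)$ at highest weight $\alpha$, and

$$
\sum_kS_k^\dagger S_k=-\sum_{t,t'}F_{t't}D_{tt'}=\tfrac12\big[\mathcal C(D)+\mathcal C(F)-\mathcal C(D+F)\big].
$$

On states with at most $sp$ particles of type $d$, the highest weights of $D$ are partitions $\alpha$ of size at most $sp$. The components of $F$ are the dual exterior powers $(\wedge^j\mathbb C^s)^*$, on which $\mathcal C(F)=j(s+1-j)$. By Pieri's rule, the highest weights of $D+F$ arise by subtracting $1$ from $\alpha_r$ for $r$ in some $j$-element set $J$. The corresponding eigenvalue is

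$$
\tfrac12\Big[j(s+1-j)+\sum_{r\in J}(2\alpha_r+s-2r)\Big]\le sp+j(s-j)\le sp+\frac{s^2}4 .
$$

Dividing by $s^2\theta^2$ gives Eq. (4) with $\kappa=8n/s+2n/p\le10n/s$. Together with Theorem 4, this proves Theorem 2.

## 5 Lower bound for arbitrary embeddings

Fix an embedding with $K<\infty$. We will extract from it operators that satisfy the hypotheses of the following theorem, which is proved in Appendix B.

**Theorem 5.** *Let $N\ge2$ and $\kappa\ge\kappa_0>0$. Let $Z_{ik}$, $i,k\in[N]$, act on a space of dimension at most $2^q$. Suppose that for all unit $x,y\in\mathbb C^N$,*

$$
\sum_kZ_{xk}^\dagger Z_{xk}\preceq\kappa\,\mathbb I,\qquad\|Z_{xy}\|^2\le\kappa_0 .
$$

*If every $U\in\mathrm U(N)$ equals $[\operatorname{tr}(Z_{ik}\rho)]_{ik}$ for some state $\rho$, then $q\kappa\kappa_0\gtrsim N^2$.*

Restricting $\mathcal H$ to the span of the supports of the $\rho_R$ increases neither gap. We may therefore assume that some finite mixture $\bar\rho$ of these states has full rank.

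### 5.1 A normal form

**Lemma 6.** *The map $h$ is linear, and there are finitely many Hermitian operators $B_{ia}$ such that*

$$
h(C)=\sum_{i,j,a}C_{ij}B_{ia}\otimes B_{ja},\qquad\operatorname{tr}(B_{ia}\rho_R)=(RV)_{ia},
$$

*where $V$ is real and $VV^{\mathsf T}=\mathbb I_n$. For every state $\sigma$ and real unit vector $x$,*

$$
\sum_a\operatorname{tr}(B_{xa}\sigma)^2\le K_0. \tag{6}
$$

*Proof.* Let $C$ be a finitely supported random matrix with mean zero, and put $\bar h:=\mathbb E\,h(C)$. Label the edges of the complete bipartite graph on $m+m$ vertices by independent copies of $C$. The block matrix $\mathbf C$ of labels has $\mathbb E\operatorname{tr}(\mathbf C\mathbf C^{\mathsf T})^2=O(m^3)$ as $m\to\infty$, so $\mathbb E\,\mathrm{OPT}\le mn\,\mathbb E\|\mathbf C\|=o(m^2)$.

The state $\sigma^{\otimes m}\otimes\sigma'^{\otimes m}$ has mean energy $m^2\operatorname{tr}[\bar h\,\sigma\otimes\sigma']$. Hence this trace is nonpositive for all states $\sigma,\sigma'$. By Eq. (1) it is nonnegative at $\bar\rho\otimes\bar\rho$. Every state occurs with positive weight in some convex decomposition of $\bar\rho$, so $\bar h=0$. This gives $h(-C)=-h(C)$, and then that $h$ preserves every linear relation. In particular, Eq. (1) is an equality.

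Next, consider the complete graph with $C_{uv}=-x_ux_v^{\mathsf T}$, where $x_u\in\mathbb R^n$. Its objective is $\frac12\sum_u\|x_u\|^2-\frac12\|\sum_uR_u^{\mathsf T}x_u\|^2$, so

$$
\sum_{u\ne v}h(x_ux_v^{\mathsf T})^{(u,v)}\succeq-K\sum_u\|x_u\|^2\,\mathbb I. \tag{7}
$$

Define a symmetric bilinear form on $\mathbb R^n\otimes\mathrm{Herm}(\mathcal H)$ by $\beta(x\otimes\sigma,y\otimes\sigma'):=\operatorname{tr}[h(xy^{\mathsf T})\,\sigma\otimes\sigma']$. Any element of this space is a finite sum $\xi=\sum_\alpha x_\alpha\otimes\sigma_\alpha$ in which the $\sigma_\alpha$ are states. Placing each pair $(x_\alpha,\sigma_\alpha)$ on $t$ vertices in Eq. (7) gives $t^2\beta(\xi,\xi)\ge-O(t)$. Thus $\beta$ is positive semidefinite, and writing it as a sum of squares of linear forms produces the $B_{ia}$.

The matrices $M_R:=[\operatorname{tr}(B_{ia}\rho_R)]_{ia}$ satisfy $M_RM_S^{\mathsf T}=RS^{\mathsf T}$. With $V:=M_{\mathbb I}$, expanding $\|M_R-RV\|_F^2$ gives zero. Finally, Eq. (6) is the energy of $\sigma\otimes\sigma$ on a single edge labeled $xx^{\mathsf T}$, for which $\mathrm{OPT}=1$. ∎

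### 5.2 A column bound from zero-point energy

**Lemma 7.** *There is a real antisymmetric contraction $J$ such that, for all real unit $x$,*

$$
\sum_{a,b}(\mathbb I+\mathrm iJ)_{ab}B_{xa}B_{xb}\preceq K\,\mathbb I .
$$

*Proof.* Let $\mathcal S$ be the convex hull of the matrices $[\langle\psi|B_{xa}B_{xb}|\psi\rangle]_{ab}$, over real unit vectors $x$ and pure states $\psi$. We claim that

$$
\operatorname{tr}\Sigma-\|\operatorname{Im}\Sigma\|_*\le K\qquad\text{for all }\Sigma\in\mathcal S. \tag{8}
$$

The left side is the minimum of $\sum_{a,b}(\mathbb I+\mathrm iJ)_{ab}\Sigma_{ab}$ over antisymmetric contractions $J$. The lemma therefore follows from Eq. (8) by the minimax theorem.

By continuity, we may take $\Sigma$ to be the uniform average over a list $(x_\alpha,\psi_\alpha)_{\alpha\in[r]}$ in which each $(x,\psi)$ is paired with $(-x,\psi)$. Regard these $r$ vertices as one cell, and set

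$$
\Psi:=\bigotimes_\alpha\psi_\alpha,\qquad b_a:=r^{-1/2}\sum_\alpha B_{x_\alpha a}^{(\alpha)} .
$$

Then $\langle\Psi|b_a|\Psi\rangle=0$ and $\langle\Psi|[b_a,b_b]|\Psi\rangle=2\mathrm i\operatorname{Im}\Sigma_{ab}$. Applied to $t$ cells, Eq. (7) reads

$$
\sum_a\Big(t^{-1/2}\sum_{\text{cells}}b_a\Big)^2\succeq\frac1{rt}\sum_{u,a}\big(B^{(u)}_{x_ua}\big)^2-K\,\mathbb I .
$$

We now take the usual spin-wave limit. Identify the symmetric subspace of the $t$ cells with the states of at most $t$ bosons over $\Psi^\perp$. On a fixed unit vector with finitely many bosons, $t^{-1/2}\sum_{\text{cells}}b_a$ converges to the field $\phi_a:=\mathsf a(b_a\Psi)+\mathsf a^\dagger(b_a\Psi)$. The expectation value of the right side converges to $\operatorname{tr}\Sigma-K$. Hence $\sum_a\langle\phi_a^2\rangle\ge\operatorname{tr}\Sigma-K$ on such vectors. By truncation, the same holds on all vectors with finite mean boson number.

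The fields obey $[\phi_a,\phi_b]=2\mathrm i\operatorname{Im}\Sigma_{ab}$. An orthogonal change of the index $a$ brings $\operatorname{Im}\Sigma$ to a zero block together with $2\times2$ blocks whose off-diagonal entries are $\pm\omega_j$, with $\omega_j>0$. Each $2\times2$ block contributes an independent oscillator of ground energy $2\omega_j$. The remaining fields commute with all the fields, so squeezing makes their second moments arbitrarily small. Gaussian states thus bring $\sum_a\langle\phi_a^2\rangle$ arbitrarily close to $2\sum_j\omega_j=\|\operatorname{Im}\Sigma\|_*$, which proves Eq. (8). ∎

### 5.3 Passing to the unitary group

*Proof (of Theorem 1).* Since $q,K,K_0\ge1$, we may assume $n\ge5$. Put $N:=\lfloor(n-1)/2\rfloor$. Factor $\mathbb I+\mathrm iJ=T^\dagger T$, so that $\|T\|\le\sqrt2$, and let $Y_{ic}:=\sum_bT_{cb}B_{ib}$. By Lemma 7, these operators satisfy Eq. (4) for real $x$ with constant $K$.

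Their matrix of expectation values in $\rho_R$ is $RW$, where $W:=VT^{\mathsf T}$. The spectrum of $WW^\dagger=\mathbb I_n-\mathrm iVJV^{\mathsf T}$ is symmetric about $1$, so at least $N$ singular values of $W$ are at least $1$. Hence there is a contraction $F$ with $N$ columns for which $W_0:=WF$ is an isometry. Define

$$
Z_{jk}:=\sum_c\big(Y_{jc}+\mathrm iY_{j+N,c}\big)F_{ck},\qquad j,k\in[N].
$$

For unit $x\in\mathbb C^N$, the real and imaginary parts of $x':=(x,\mathrm ix,0)\in\mathbb C^n$ are unit vectors. The triangle inequality gives $\sum_kZ_{xk}^\dagger Z_{xk}\preceq4K\,\mathbb I$. Also, for unit $y$ we have $Z_{xy}=B_{x'y'}$ with $y':=T^{\mathsf T}Fy$, and $\|\operatorname{Re}y'\|+\|\operatorname{Im}y'\|\le2$. Equation (6) then gives $\|Z_{xy}\|\le4\sqrt{K_0}$.

Given $U\in\mathrm U(N)$, stack the real and imaginary parts of $UW_0^\dagger$ into a real $2N\times n$ matrix $X$. Since $X^{\mathsf T}X=\operatorname{Re}(W_0W_0^\dagger)\preceq\mathbb I_n$, it is a convex combination of matrices with orthonormal rows. Each of these extends to a rotation, because $2N<n$. In the corresponding mixture of the $\rho_R$, the expectation values of the $Z_{jk}$ form the matrix $UW_0^\dagger W_0=U$.

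Theorem 5 now applies with $\kappa=16K$ and $\kappa_0=16K_0$. ∎

### 5.4 Diagonal embeddings

For a diagonal embedding we may replace each $\rho_R$ by its diagonal part, and the $B_{ia}$ of Lemma 6 can be taken diagonal. Each basis state $z$ gives a matrix $A_z:=[\langle z|B_{ia}|z\rangle]_{ia}V^{\mathsf T}$, with $\|A_z\|_F^2\le nK$ by Eq. (6). The convex hull of these matrices contains $G$. For an $n\times n$ standard Gaussian matrix $\Xi$,

$$
n^{3/2}\lesssim\tfrac13\,\mathbb E\|\Xi\|_*\le\mathbb E\max_z\langle\Xi,A_z\rangle\le\sqrt{2nKq\ln2}.
$$

This completes the proof of Proposition 3.

## 6 Discussion and future work

The exact convex-hull property of the Zhao–Rubin embedding has a definite price. With $O(n)$ qubits, even a bounded product gap forces a gap of order $n$, and their construction attains this. Relaxing the property improves the gap almost quadratically, which no diagonal embedding can match.

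The two sides of Eq. (3) agree when $K_0$ is bounded, but in general they differ by a factor $\log K_0$. We do not know which side is correct. Our upper bounds hold on all instances, while the lower bound uses frustrated complete graphs with rank-one labels. It is open whether embeddings designed only for bipartite or positive-semidefinite instances can be smaller.

Our results concern the value of the relaxation at large $n$. The constants are not optimized and imply no improvement for $\mathrm{SO}(3)$. We also make no claim about the cost of preparing high-energy states. It would be interesting to learn whether the smaller gap of the dilute embeddings leads to better rounded solutions from states that can be prepared efficiently.

## Appendix A. From a column bound to the gap

Here we prove Theorem 4. A column bound makes the correlations of any state, divided by $\kappa$, feasible for the standard semidefinite relaxation. That relaxation has an unbounded gap on general graphs, so more is needed.

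We first bound the norm of the correlation matrix by measuring a random set of vertices. This combines the conditioning of Brandão and Harrow [12] with the linear-estimator argument of El Alaoui and Montanari [13]. We then round by Gaussian truncation, as in Ref. [14], and absorb the error using Krivine's sine transform [15].

*Proof (of Theorem 4).* The argument does not use the states $\rho_R$, so we may rescale to $\kappa=1$. Let $\mathbf C$ be the symmetric matrix with blocks $C_{uv}/2$ on edges and zero blocks elsewhere. Let $f_*\le9\,\mathrm{OPT}$ be the maximum of $f$ over real contractions. For a state $\rho$,

$$
\operatorname{tr}(H\rho)=\langle\mathbf C,M\rangle,\qquad M_{ui,vj}:=\operatorname{Re}\sum_k\operatorname{tr}\big(\rho\,Z_{ik}^{(u)\dagger}Z_{jk}^{(v)}\big).
$$

*Conditioning.* Draw independent fair bits $\epsilon_u$. If $\epsilon_u=0$, measure at $u$ a uniformly random one of the $2n^2$ Hermitian operators $\operatorname{Re}Z_{ik}$ and $\operatorname{Im}Z_{ik}$. Let $Y^u$ have a single nonzero entry, at $(i,k)$, equal to the outcome times $2n^2$ or $2n^2\mathrm i$ respectively. This is an unbiased estimator of $Z^{(u)}$, and $\|Y^u\|\le2n^2$.

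Let $\rho'$ be the conditional state of the unmeasured vertices. Put $Q^u_{ik}:=\epsilon_u\operatorname{tr}(\rho'Z^{(u)}_{ik})$ and

$$
M'_{ui,vj}:=\mathbb E\operatorname{Re}\sum_k\operatorname{tr}\Big[\rho'\big(\epsilon_uZ_{ik}^{(u)}-Q^u_{ik}\big)^\dagger\big(\epsilon_vZ_{jk}^{(v)}-Q^v_{jk}\big)\Big].
$$

Then $M'\succeq0$ and $M'_{uu}\preceq\mathbb I_n$. For $u\neq v$ we have $M_{uv}/4=M'_{uv}+\mathbb E\operatorname{Re}(\overline{Q^u}Q^{v\mathsf T})$. The real and imaginary parts of $Q^u$ are contractions, so

$$
\tfrac14\operatorname{tr}(H\rho)\le\langle\mathbf C,M'\rangle+2f_* . \tag{9}
$$

For a real vector $x=(x_u)_u$, let $D^u_k:=\epsilon_uZ^{(u)}_{x_uk}-(1-\epsilon_u)(x_u^{\mathsf T}Y^u)_k$. The second moment of an operator about a scalar is smallest at its mean. Therefore

$$
x^{\mathsf T}M'x\le\sum_{k,u,v}\mathbb E\operatorname{tr}\big(\rho'D_k^{u\dagger}D_k^v\big).
$$

For $u\ne v$, the four values of $(\epsilon_u,\epsilon_v)$ contribute the same quantity with signs $+,-,-,+$, so these terms vanish. The terms with $u=v$ sum to at most $\frac12(1+4n^4)\|x\|^2$.

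Now raise the diagonal blocks of $M'$ to $\mathbb I_n$. This leaves $\langle\mathbf C,M'\rangle$ unchanged and gives $0\preceq M'\preceq\Lambda\,\mathbb I$ with $\Lambda:=4n^4$.

*Truncation.* Let $\Xi$ be an $mn\times n$ matrix with independent columns distributed as $\mathcal N(0,M'/n)$. Its $n\times n$ blocks $\Xi_u$ have independent $\mathcal N(0,1/n)$ entries. Let $\Delta$ have blocks $\Delta_u:=\Xi_u\mathbf 1[\|\Xi_u\|>7]$, which have mean zero. The standard tail bound $\Pr(\|\Xi_u\|>2+r)\le e^{-nr^2/2}$ and Cauchy–Schwarz give

$$
\mathbb E\|\Delta_u\|_F^2\le2n\,e^{-25n/4}\le n^{-10}.
$$

Any mean-zero functions $g_u(\Xi_u)$ satisfy $\mathbb E(\sum_ug_u)^2\le\Lambda\sum_u\mathbb Eg_u^2$. To see this, let $\mathsf P_u$ project the Gaussian Hilbert space onto the span of the entries of $\Xi_u$. Then $\sum_u\mathsf P_u$ has the same nonzero spectrum as $M'\otimes\mathbb I_n$. On the $j$th Wiener chaos, $j\geq1$, conditioning on $\Xi_u$ acts as $\mathsf P_u^{\otimes j}\preceq\mathsf P_u\otimes\mathbb I$. The sum of these conditional expectations thus has norm at most $\Lambda$ on mean-zero functions, and the inequality follows by Cauchy–Schwarz.

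Applying it to $g_u=(x_u^{\mathsf T}\Delta_u)_k$ and summing over $k$ yields $\|\mathbb E\Delta\Delta^{\mathsf T}\|\le\Lambda n^{-10}$. Since $\mathbb E\,\Xi\Xi^{\mathsf T}=M'$, the matrix $A:=M'-\mathbb E(\Xi-\Delta)(\Xi-\Delta)^{\mathsf T}$ satisfies

$$
\|A\|\le2\Lambda n^{-5}+\Lambda n^{-10}\le\frac{12}n,\qquad\langle\mathbf C,M'\rangle\le49f_*+\langle\mathbf C,A\rangle. \tag{10}
$$

*The error term.* Let $A_0$ be $nA/48$ with its diagonal entries set to zero, so that $\|A_0\|\le1/2$. The operator norm is submultiplicative under entrywise products. Hence the entrywise sine of $\pi A_0/2$ has norm at most $\sinh(\pi/4)<1$.

Let $y\in\{\pm1\}^{mn}$ be the signs of a Gaussian vector with covariance $\mathbb I+\sin(\pi A_0/2)$. By the arcsine identity, $\mathbb E\,yy^{\mathsf T}=\mathbb I+A_0$. The matrices $y_ue_1^{\mathsf T}/\sqrt n$ are contractions, so $\langle\mathbf C,A_0\rangle\le nf_*$ and $\langle\mathbf C,A\rangle\le48f_*$. With Eqs. (9) and (10), this gives $\operatorname{tr}(H\rho)\le396f_*$. ∎

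## Appendix B. The dimension bound

Here we prove Theorem 5. The dimension enters only once, to show that polynomials of degree $q$ in $U$ are almost as good as arbitrary encoding states. This is in the spirit of the low-degree approximations of Lee *et al.* [16]. Symmetry then reduces the problem to a weighted graph on highest weights, which we study using rational functions like those of Kerov [17].

### B.1 Notation and standard facts

We label the irreducible representation $(\pi_L,V_L)$ of $\mathrm U(N)$ with highest weight $\lambda\in\mathbb Z^N$ by the set $L=\{l_1>\dots>l_N\}$, where $l_r=\lambda_r+N-r$. Its dimension is $d_L$. Let $\mathcal L$ be the set of labels with $\sum_r|\lambda_r|\le q$.

The restriction of $V_L$ to $\mathrm U(N-1)$ is $\bigoplus_{M\prec L}V_M$, where $M\prec L$ means $l_{j+1}\le m_j<l_j$ for all $j<N$. Let $\Pi_M$ be the projector onto $V_M$. With $\Delta$ the Vandermonde product, put

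$$
\Lambda(L,M):=\frac{d_M}{d_L}=(N-1)!\,\frac{\Delta(M)}{\Delta(L)},\qquad e(L,M):=\sum_{l\in L}l-\sum_{m\in M}m\ \le\ l_1 .
$$

A *move* $(L,y)$ replaces $y\in L$ by $y-1\notin L$, and we write $L'$ for the result. The moves out of $L$ and into $L'$ are indexed by

$$
Y(L):=\{y\in L:y-1\notin L\},\qquad X(L'):=\{y\notin L':y-1\in L'\}.
$$

Distinct elements of either set differ by at least $2$. For a function $a$ on moves, $[a]$ denotes the matrix whose $(L',L)$ entry is $a(L,y)$.

We use two known facts. First, $V_L$ occurs in $V_{L'}\otimes\mathbb C^N$ exactly when $L'$ comes from $L$ by a move, and then it occurs once. If $W=\sum_iW_i\otimes e_i$ is the isometric intertwiner, the Clebsch–Gordan formula [18] states that, for $M\prec L$,

$$
W_N\Pi_MW_N^\dagger=\omega\,\Pi_M,\qquad\omega=\frac{\prod_{m\in M}(y-1-m)}{\prod_{l\in L\setminus y}(y-1-l)} . \tag{11}
$$

Note that $\omega=0$ unless $M\prec L'$. Second, the normalized character at $\operatorname{diag}(1,\dots,1,z)$ is [19, Theorem 1.1]

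$$
\sum_{M\prec L}\Lambda(L,M)z^{e(L,M)-N+1}=\frac{(N-1)!}{(z-1)^{N-1}}\sum_{l\in L}\frac{z^l}{\prod_{l'\in L\setminus l}(l-l')} .
$$

For $u>l_1$, multiply by $(z-1)^{N-1}z^{-u-1}/(N-1)!$ and integrate over $z>1$. With $(a)_N:=a(a+1)\cdots(a+N-1)$, this gives (compare Ref. [20])

$$
\sum_{M\prec L}\frac{\Lambda(L,M)}{(u-e(L,M))_N}=\frac1{\Phi(L)},\qquad\Phi(L):=\prod_{l\in L}(u-l). \tag{12}
$$

### B.2 Three lemmas

Assume the hypotheses of Theorem 5, and let $\delta(y):=\min(|y|,|y-N|)$.

**Lemma 8.** *There is a complex function $b$ on moves, vanishing unless $L,L'\in\mathcal L$, with the following properties.*

*(a) $\|[b]\|\ge N/\sqrt2$.*

*(b) For all $M\prec L$,*

$$
\sum_{y\in Y(L)}|b(L,y)|^2\,\frac{\prod_{m\in M}(y-1-m)}{\prod_{l\in L\setminus y}(y-l)}\le\kappa .
$$

*(c) Let $\mathsf A$ be the matrix indexed by interlacing pairs whose only nonzero entries are*

$$
\mathsf A_{(L',M),(L,M)}=b(L,y)\,\eta(L,y,M),\qquad\eta(L,y,M):=\frac{\prod_{m\in M}|y-1-m|}{\prod_{l\in L\setminus y}\sqrt{(y-l)(y-1-l)}} .
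$$

*Then $\|\mathsf A\|\le\sqrt{\kappa_0}$.*

**Lemma 9.** *If $|\epsilon(L,y)|^2\le\delta(y)+\sqrt q$ on the support of $b$, then $\|[\epsilon b]\|\lesssim\sqrt{N\kappa q}$.*

**Lemma 10.** *For every integer $t\ge1$ there is a function $\gamma$ on moves such that $\|[\gamma b]\|\le4\sqrt{tN\kappa_0}$, and $|1-\gamma(L,y)|^2\lesssim(\delta(y)+\sqrt q)/t$ on the support of $b$.*

We first deduce the theorem, and then prove the lemmas in order.

*Proof (of Theorem 5).* Splitting $b=\gamma b+(1-\gamma)b$ gives

$$
N\lesssim\sqrt{tN\kappa_0}+\sqrt{N\kappa q/t}.
$$

Take $t=\lceil\sqrt{q\kappa/\kappa_0}\rceil$, noting that $q\kappa/\kappa_0\ge1$. Then $N\lesssim\sqrt N\,(q\kappa\kappa_0)^{1/4}$. ∎

### B.3 Reduction to highest weights

*Proof (of Lemma 8).* Write $Z[U]:=\sum_{ik}\overline{U_{ik}}Z_{ik}$, and let $A(U)$ be its Hermitian part. By hypothesis, $\lambda_{\max}(A(U))\ge N$ for every unitary $U$.

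Consider the operator-valued polynomials of degree at most $q$ in $U$ and $\overline U$, with the Haar-averaged Hilbert–Schmidt norm. Let $A_q$ be the compression to this space of left multiplication by $A(U)$. The constant function $\mathbb I$ has squared norm at most $2^q$, while $A_q^q\,\mathbb I=A(U)^q$ has squared norm at least $N^{2q}$. Hence $\|A_q\|\ge N/\sqrt2$, and some unit vector $F$ in this space satisfies

$$
\Big|\int\langle F(U),Z[U]F(U)\rangle\,dU\Big|\ge N/\sqrt2 . \tag{13}
$$

By the Peter–Weyl theorem, $F(U)=\sum_{L\in\mathcal L}F_L(\pi_L(U))$, where each $F_L$ is a linear map on $\operatorname{End}V_L$. Let $w_L$ be the norm of the $L$th term, so that $\sum_Lw_L^2=1$. Discard the labels with $w_L=0$. Define a map $\mathcal J$ from $\bigoplus_L\operatorname{End}V_L$ to functions on $\mathrm U(N)^2$ by

$$
(\mathcal JT)(U,U'):=\sum_L\frac{\sqrt{d_L}}{w_L}F_L\big(\pi_L(U)\,T_L\,\pi_L(U')\big).
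$$

It intertwines the action $T_L\mapsto\pi_L(g)T_L\pi_L(g')$ with the translation $(U,U')\mapsto(Ug,g'U')$. The summands $\operatorname{End}V_L$ are irreducible and inequivalent under this action. By Schur's lemma $\mathcal J$ is an isometry, the normalization being checked on $T_L=\mathbb I$.

Let $\widetilde Z_{ik}$ be the compression by $\mathcal J$ of left multiplication by $Z[Ue_ie_k^{\mathsf T}U']$. The hypotheses apply at every point $(U,U')$ and survive compression, so

$$
\sum_k\widetilde Z_{Nk}^\dagger\widetilde Z_{Nk}\preceq\kappa\,\mathbb I,\qquad\|\widetilde Z_{NN}\|\le\sqrt{\kappa_0}.
$$

The map $T\mapsto\sum_{ik}\widetilde Z_{ik}T\otimes e_ie_k^{\mathsf T}$ is also an intertwiner. By multiplicity one, there are scalars $c(L,y)$ such that

$$
\widetilde Z_{ik}T=\bigoplus_{y\in Y(L)}c(L,y)\,W_iTW_k^\dagger,\qquad T\in\operatorname{End}V_L ,
$$

where $W$ is the intertwiner of the move $(L,y)$. Set $b:=c\sqrt{d_L/d_{L'}}$, and $b:=0$ on moves that involve a label not retained above. Note that $d_L/d_{L'}=\prod_{l\in L\setminus y}(y-l)/(y-1-l)$.

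The vector with components $T_L=w_L\mathbb I/\sqrt{d_L}$ is mapped by $\mathcal J$ to $F(UU')$. Its expectation value of $\sum_i\widetilde Z_{ii}$ is therefore the integral in Eq. (13). Since $\sum_i\operatorname{tr}W_iW_i^\dagger=d_L$, it also equals $\sum w_{L'}w_Lb(L,y)$. This proves (a).

Now take $T=\Pi_M/\sqrt{d_M}\in\operatorname{End}V_L$. By Eq. (11) and $\sum_kW_k^\dagger W_k=\mathbb I$, we have $\sum_k\|\widetilde Z_{Nk}T\|^2=\sum_y|c|^2\omega$, which gives (b). These vectors $T$ are orthonormal, and the matrix elements of $\widetilde Z_{NN}$ between them are $c\,\omega=b\,\eta$, which gives (c). ∎

### B.4 Using the column bound

*Proof (of Lemma 9).* For a move $(L,y)$, define the positive numbers

$$
\sigma_y:=\prod_{s\in Y(L)\setminus y}\Big(1+\frac1{y-s}\Big),\qquad\tau_y:=\prod_{x\in X(L')\setminus y}\Big(1-\frac1{y-x}\Big).
$$

We will show that, for $L,L'\in\mathcal L$,

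$$
\text{(i) }\sum_{y\in Y(L)}|b(L,y)|^2\sigma_y\le2N\kappa,\qquad
\text{(ii) }\frac1{\sigma_y}\le4\tau_y,\qquad
\text{(iii) }\sum_{y\in X(L')}\tau_y\big(\delta(y)+\sqrt q\big)\le10q .
$$

The lemma then follows from Cauchy–Schwarz. For unit vectors $v,v'$, summing over the support of $b$,

$$
|\langle v',[\epsilon b]v\rangle|^2\le\Big(\sum_{L,y}|v_L|^2|b|^2\sigma_y\Big)\Big(\sum_{L',y}|v'_{L'}|^2\frac{|\epsilon|^2}{\sigma_y}\Big)\le80N\kappa q .
$$

(i) We average Lemma 8(b) over a suitable random $M$. Write $Y=Y(L)$ and

$$
g(z):=\prod_{s\in Y}\Big(1+\frac1{z-s}\Big)-\prod_{l\in L}\Big(1-\frac1{z-l}\Big)=\frac{(N+|Y|)\,Q(z)}{\prod_{l\in L}(z-l)},
$$

where $Q$ is monic of degree $N-1$. The residue of $g$ at $y\in Y$ is $\sigma_y+d_{L'}/d_L\ge\sigma_y$.

For each $j<N$, the polynomial $Q$ has a zero $\zeta_j\in[l_{j+1}+1,l_j]$. If $l_j=l_{j+1}+1$, then neither product has a pole at $l_j$, so $Q(l_j)=0$. Otherwise, at $z=l_{j+1}+1$ the first product is nonnegative and the second vanishes, while $g(z)\to-\infty$ as $z\uparrow l_j$. These intervals are disjoint, so $Q(z)=\prod_j(z-\zeta_j)$.

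Choose independent integers $m_j\in[l_{j+1},l_j-1]$ with means $\zeta_j-1$. Then $M\prec L$ and $\mathbb E\prod_j(y-1-m_j)=Q(y)$. The expected coefficient of $|b(L,y)|^2$ in Lemma 8(b) is thus at least $\sigma_y/(N+|Y|)\ge\sigma_y/(2N)$.

(ii) Put $\varphi(x):=1+1/(x-y)$. Then $\tau_y=\prod_x\varphi(x)$ and $1/\sigma_y=\prod_s\varphi(s-1)$. The function $\varphi$ decreases on each side of $y$. It exceeds $1$ on the right and is less than $1$ on the left. Away from $y$, the elements of $Y(L)$ and $X(L')$ alternate, since they mark where runs of consecutive occupied sites begin and end.

On the right of $y$, the nearest $s$ has $\varphi(s-1)\le2$. Pair every other $s$ with the $x$ just before it, so that $\varphi(s-1)\le\varphi(x)$. Any unpaired $x$ has $\varphi(x)>1$.

On the left of $y$, the nearest $x$ has $\varphi(x)\ge1/2$. Pair every other $x$ with the $s$ just after it, so that again $\varphi(s-1)\le\varphi(x)$. Any unpaired $s$ has $\varphi(s-1)<1$. Each side therefore loses at most a factor of $2$.

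(iii) For any finite set $X$, the numbers $\tau_y$ are the residues of $1-\prod_{x\in X}(1-\frac1{z-x})$, so they sum to $|X|$. Build $X=X(L')$ by inserting its points from right to left. Adding a leftmost point $x_0$ to $j$ existing points lowers each $\tau_y$ by $\tau_y/(y-x_0)$. The new point receives all of this weight, plus $1$. Since $\delta$ is $1$-Lipschitz, $\sum_y\tau_y\delta(y)$ increases by at most $\delta(x_0)+j$. Hence

$$
\sum_{y\in X}\tau_y\delta(y)\le\sum_{y\in X}\delta(y)+\tfrac12|X|^2 .
$$

Let $\mu$ be the highest weight of $L'$. The elements of $X$ are $y=\mu_{j+1}+N-j$, where $j=0$ or $\mu_j>\mu_{j+1}$. For these, $\delta(y)\le|\mu_{j+1}|+\min(j,N-j)$. Summation by parts gives

$$
\sum_{j=1}^{N-1}(\mu_j-\mu_{j+1})\min(j,N-j)\le\sum_j|\mu_j|\le q .
$$

Thus $\sum_{y\in X}\delta(y)\le2q$. Each value of $\min(j,N-j)$ occurs at most twice, so the same inequality gives $(|X|-1)^2/4\le q$ and $|X|\le3\sqrt q$. The sum in (iii) is at most $2q+\frac92q+3q\le10q$. ∎

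### B.5 Using the bound on single observables

*Proof (of Lemma 10).* Let $u:=N+2t$. Define $\gamma^+(L,y):=0$ for $y>N+t$, and otherwise

$$
\gamma^+(L,y):=\frac{2t}{\sqrt{(u-y)(u-y+1)}}\prod_{l\in L,\ l>N+t}\sqrt{\frac{l-y}{l-y+1}} .
$$

We first show that

$$
\|[\gamma^+b]\|\le2\sqrt{tN\kappa_0}. \tag{14}
$$

Moves with $y\le N+t$ preserve the set $S:=\{l\in L:l>N+t\}$. The matrix $[\gamma^+b]$ is therefore block diagonal, and we may fix $S$. Write $L=S\cup L_0$ with $N_0:=|L_0|\ge1$. Restrict $\mathsf A$ to the pairs with $M=(S-1)\cup M_0$, where $M_0\prec L_0$. On these pairs,

$$
\eta(L,y,M)=\eta(L_0,y,M_0)\prod_{l\in S}\sqrt{\frac{l-y}{l-y+1}} .
$$

Put $L^+:=L_0\cup\{y-1\}$ and $M^+:=M_0\cup\{y-1\}$. The map $M_0\mapsto M^+$ is a bijection from the sets that interlace both $L_0$ and $L_0'$ to the sets that interlace $L^+$. With $e:=e(L_0,M_0)$, we have $e(L_0',M_0)=e-1$ and $e(L^+,M^+)=e$. Comparing Vandermonde products gives

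$$
\eta(L_0,y,M_0)=\frac{\Lambda(L^+,M^+)}{N_0\sqrt{\Lambda(L_0,M_0)\Lambda(L_0',M_0)}} .
$$

Define

$$
v_{L_0}(M_0):=\sqrt{\frac{\Phi(L_0)\Lambda(L_0,M_0)}{(u-e)_{N_0}}},\qquad
\widetilde v_{L_0}(M_0):=\frac{v_{L_0}(M_0)}{\sqrt{(u-e)(u-e+N_0)}} .
$$

By Eq. (12), $v_{L_0}$ is a unit vector. Since $u-e\ge t$, we have $\|\widetilde v_{L_0}\|\le(tN_0)^{-1/2}$. Applying Eq. (12) again, now to $L^+$,

$$
\sum_{M_0}v_{L_0'}(M_0)\,\eta(L_0,y,M_0)\,\widetilde v_{L_0}(M_0)
=\frac{\sqrt{\Phi(L_0)\Phi(L_0')}}{N_0}\sum_{M^+\prec L^+}\frac{\Lambda(L^+,M^+)}{(u-e)_{N_0+1}}
=\frac1{N_0\sqrt{(u-y)(u-y+1)}} .
$$

The block of $[\gamma^+b]$ is thus $2tN_0$ times the matrix obtained by testing $\mathsf A$ against the vectors $v$ on the left and $\widetilde v$ on the right. By Lemma 8(c), its norm is at most $2\sqrt{tN_0\kappa_0}$. This proves Eq. (14).

The argument used only Lemma 8(c), which is invariant under the reflection $l\mapsto N-1-l$, $m\mapsto N-2-m$. Indeed, the reflection preserves $\mathcal L$, interlacing and $\eta$. It sends a move at $y$ to a move at $N-y$ in the reverse direction, so it transposes $\mathsf A$. We obtain a reflected function $\gamma^-$ that also satisfies Eq. (14). Set

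$$
\gamma:=\alpha(\gamma^++\gamma^-),\qquad\alpha:=\Big(1+\frac{2t}{2t+N}\Big)^{-1}\le1 .
$$

Then $\|[\gamma b]\|\le4\sqrt{tN\kappa_0}$ and $0\le\gamma\le4$.

Since $\gamma$ is bounded, it remains to show $|1-\gamma|\lesssim(\delta(y)+\sqrt q)/t$, and we may assume $\delta(y)\le t/2$. Each factor in the product defining $\gamma^+$ is then at least $1-2/t$. There are at most $\sqrt q$ such factors, because $l_k\ge N$ implies $\lambda_k\ge k$ and hence $k^2\le q$. The same holds for $\gamma^-$. Therefore

$$
\gamma(L,y)=\alpha\Big(\frac{2t}{2t+N-y}+\frac{2t}{2t+y}\Big)+O\Big(\frac{\sqrt q}t\Big).
$$

The main term equals $1$ at $y=0$ and at $y=N$, and its derivative is $O(1/t)$ on $[-t/2,N+t/2]$. It therefore differs from $1$ by $O(\delta(y)/t)$, as required. ∎
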